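# Synthesis under the Promise of Reactive Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification is reactive safe if it has the same implementations as some linear-time safety property. The known translation into that safety property begins by solving the synthesis problem for the original specification. We ask whether synthesis becomes easier when reactive safety is known in advance, and answer the question for deterministic automata. For Rabin and Muller conditions, realizability under this promise is in NP, and it is solvable in polynomial time if and only if Unique SAT is. For Emerson–Lei conditions, it is in $\Sigma_2^p$ and hard for this class under randomized reductions. For Streett conditions, it is in NP ∩ coNP and can be decided in time $2^{O(\sqrt N\log^2N)}$ on automata of size $N$. Without the promise, this running time would contradict the exponential time hypothesis. A polynomial-time algorithm, however, would solve $n$-dimensional learning with errors, for polynomial prime moduli and sufficiently small inverse-polynomial noise rates, in time $2^{O(\sqrt n\log n)}$. The hardness results for the promise problem hold already for specifications with at most one implementation.

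## 1 Introduction

Safety is the easy case of reactive synthesis. If a deterministic Streett, Rabin or Muller automaton is known to recognize a linear-time safety property, we can delete the states that accept no word, discard the acceptance condition, and solve a safety game. All of this takes polynomial time. Without that knowledge, realizability is coNP-complete, NP-complete and PSPACE-complete, respectively [13, 16].

Ehlers and Finkbeiner [12] identified a larger class of specifications for which a safety automaton suffices. A *reactive safety* property may contain liveness requirements, but every system that violates it commits an irreparable mistake on some finite run. A reactive safe deterministic automaton has the same implementations as a safety automaton with no more states, which can serve as a monitor or as the input to a synthesis tool.

To obtain this safety automaton, one deletes the states from which the specification is unrealizable. The step that prepares the easy synthesis problem thus solves the original one. In this paper, we ask whether this can be avoided: *how hard is synthesis if the specification is promised to be reactive safe?*

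An example shows where the difficulty lies. A device reports two configuration bits $z_1,z_2$, which are subject to the clauses
$$z_1\vee z_2,\qquad \neg z_1\vee z_2,\qquad \neg z_1\vee\neg z_2 .$$
An operator repeatedly selects a clause, and the device must report values that satisfy that clause. The reported values must also eventually stop changing. This specification is not reactive safe. If the operator keeps selecting the first clause, the device may alternate between $(0,1)$ and $(1,1)$ for any finite time, but not forever.

Now we add an *audit* button. Pressing it cancels the current request and binds the device to the bit it has just reported, until the next audit. We require stabilization only on runs with finitely many audits. The alternating run still has no bad prefix, so the property is not linear-time safe. But if the device ever reports $z_1=1$ or $z_2=0$, the operator can audit once and then cycle through the clauses, and the device cannot stabilize. The only correct device always reports $(0,1)$. The specification has become reactive safe, and its safety automaton contains the solution of the clauses. We did not need to know that solution to write the specification.

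Our results are summarized in the middle column below, where $N$ is the size of the automaton.

| Condition | Linear-time safe | Reactive safe | Unrestricted |
|---|---|---|---|
| Streett | in P | in NP ∩ coNP and in time $2^{O(\sqrt N\log^2N)}$; not in P under an LWE assumption | coNP-complete |
| Rabin | in P | in NP; in P iff Unique SAT is | NP-complete |
| Muller | in P | in NP; in P iff Unique SAT is | PSPACE-complete |
| Emerson–Lei | in $\mathrm{P^{NP}}$ | in $\Sigma_2^p$; hard under randomized reductions | PSPACE-complete |

The LWE assumption is that learning with errors [19], for at least one choice of the parameters in Corollary 15, has no classical algorithm with running time $2^{O(\sqrt n\log n)}$.

The two bounds for Streett conditions are the main contribution. The algorithm rests on a structural fact: once $O(\sqrt N)$ suitable winning states are known, the other relevant states can be shown to be winning by sparse ranking functions. The lower bound cannot come from a many-one reduction from SAT or its complement unless NP = coNP. We instead build a specification whose only implementation knows the secret of an LWE instance.

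**Related work.** The closest work is [12], and parts (a) and (b) of Lemma 3 adapt its characterization of reactive safety by rejecting cycles. The lower bounds in [12] concern the *detection* of reactive safety. Their instances are reactive safe exactly when they are unrealizable, so they give no bound for the promise problem. Bernet, Janin and Walukiewicz [6] relate safety games to the existence of most permissive strategies, and Aida et al. [2] study uniqueness promises for games of finite duration. We know of no earlier study of our problem.

For unrestricted Streett games, the recent bound of Hausmann, Jurdziński and Piterman [15] is factorial in the number of pairs. For Rabin games with $k$ pairs, time $2^{O(k\log k)}N^{O(1)}$ is optimal under the exponential time hypothesis [9, 10]. We show that, under the randomized hypothesis, it remains optimal with the promise. Our Rabin and Muller reductions add audits to gadgets adapted from Casares et al. [10] and from Hunter and Dawar [16]. We omit parity conditions, for which polynomial-time algorithms without any promise have recently been announced (see [11]).

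Several ideas come from proof complexity. Games in which one player is promised to win positionally appear in [4, 18]. Our sampling argument is inspired by the elimination of wide clauses from resolution proofs [5]. Reductions of subexponential size from cryptographic problems were applied to bounded-depth Frege systems by Bonet et al. [7] and, for LWE, by Arteche, Carenini and Gray [3]. Short dual vectors are a standard certificate for lattice problems [1], and our division of inner products into blocks follows the usual depth-three circuit for parity.

## 2 Preliminaries

**Systems and safety.** Let $I$ and $O$ be finite nonempty sets of inputs and outputs. A *system* is a tree $\tau:I^*\to O$. Its *run* on $x_0x_1\ldots\in I^\omega$ is the word $(\tau(\epsilon),x_0)(\tau(x_0),x_1)\ldots$. The system *implements* a language over $O\times I$ if all its runs belong to the language. A language is *realizable* if it has an implementation.

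Following [12], a language is *reactive safe* if every system that does not implement it has a finite run prefix that occurs in no implementation. In particular, a language with at most one implementation is reactive safe.

**Automata.** All automata are deterministic. An automaton $\mathcal A$ has a finite state set $Q$, an initial state $q_0$, a partial transition function $\delta:Q\times O\times I\rightharpoonup Q$, a coloring $\mathit{col}:Q\to2^C$, and an acceptance condition $\alpha$. An infinite path is *accepting* if the set of colors that occur infinitely often on it satisfies $\alpha$. A word is accepted if it induces an infinite accepting path.

- An *Emerson–Lei* condition is any Boolean formula over $C$.
- A *Streett* condition is a conjunction of pairs $r\to g$, with a *request* $r\in C$ and a *response* $g\in C$.
- A *Rabin* condition is a disjunction of pairs $g\wedge\neg b$, with $g,b\in C$.
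- A *Muller* condition is an explicit list of accepted subsets of $C$.

The *size* of $\mathcal A$ is $N=|Q||O||I|+\sum_q|\mathit{col}(q)|+|\alpha|$, where $|\alpha|$ counts symbols. We apply the terms for languages also to automata. We write $\mathcal A_q$ for $\mathcal A$ with initial state $q$, and $W$ for the set of states $q$ such that $\mathcal A_q$ is realizable. A *safety automaton* accepts all infinite paths. It is *tight* for $\mathcal A$ if it has the same implementations as $\mathcal A$.

**Games and paths.** Games on finite graphs with these conditions are determined, and a player who wins with a Rabin objective has a positional winning strategy [13, 21]. Safety games are solvable in polynomial time. We also use the following standard fact.

**Lemma 1.** *Whether a colored graph has an accepting infinite path, and whether it has a rejecting one, is decidable in polynomial time for Streett, Rabin and Muller conditions. Both problems are in NP for Emerson–Lei conditions.*

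*Proof.* For Streett, Rabin and Emerson–Lei conditions, see [14]. For a Muller condition and $U\subseteq C$, consider the subgraph of vertices whose colors lie in $U$. Call its strongly connected components (SCCs) that contain a cycle *$U$-components*. An accepting path exists iff, for some listed $U$, some $U$-component has color set exactly $U$.

For rejecting paths, examine the $U$-components for $U=C$ and for all $U=T\setminus\{c\}$ with $T$ listed and $c\in T$. A component with an unlisted color set yields a rejecting path. Conversely, take a closed walk with an unlisted color set $T_0$. Among the examined components containing it, choose one with a minimal color set $T$. If $T$ were listed, any $c\in T\setminus T_0$ would give such a component with fewer colors. Hence $T$ is unlisted. ∎

This lemma also gives the first column of the table.

**The promise problem.** For a class $\mathcal C$ of conditions, $\mathrm{RS}(\mathcal C)$ asks whether a given automaton of class $\mathcal C$, promised to be reactive safe, is realizable. Every unrealizable automaton satisfies the promise. A promise problem belongs to a complexity class if some language in the class contains all its yes-instances and none of its no-instances. We equip polynomial-time algorithms with a clock, so that they halt in polynomial time also outside the promise.

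*Unique SAT* is satisfiability for 3-CNF formulas promised to have at most one satisfying assignment. The *exponential time hypothesis* (ETH) states that, for some $\varepsilon>0$, 3-SAT with $h$ variables has no $O(2^{\varepsilon h})$-time algorithm. The *randomized ETH* also excludes randomized algorithms. We use two isolation results.

- One can sample in polynomial time a system of affine equations over $\mathbb F_2$ such that every fixed nonempty $Z\subseteq\{0,1\}^h$ contains exactly one solution with probability $\Omega(1/h)$. If Unique SAT is in P, then NP = RP [20].
- If Unique SAT is solvable in time $O(2^{\varepsilon h})$ for every $\varepsilon>0$, then the randomized ETH fails [8].

## 3 Certificates for Realizability

We first show that a realizable reactive safe automaton has a short, canonical proof of realizability.

**Definition 2.** Let $X\subseteq Q$. An output $y$ is *$X$-safe* at $q$ if $\delta(q,y,x)$ is defined and lies in $X$ for all $x\in I$. The graph $H_X$ has vertex set $X$ and the edges $q\to\delta(q,y,x)$ for which $y$ is $X$-safe at $q$. The set $X$ is a *certificate* if

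1. $q_0\in X$, and every state of $X$ is reachable from $q_0$ in $H_X$;
2. every state of $X$ has an $X$-safe output; and
3. all infinite paths of $H_X$ are accepting.

If $\mathcal A$ is realizable, its *core* $K$ is the set of states reachable from $q_0$ in $H_W$.

**Lemma 3.**

*(a) If $X$ is a certificate, then $\mathcal A$ is realizable and $X\subseteq K$.*

*(b) If $\mathcal A$ is realizable and reactive safe, then $K$ is a certificate. The safety automaton obtained by restricting $\mathcal A$ to $K$ and to $K$-safe outputs is tight.*

*(c) If $\mathcal A$ is realizable and $K\subseteq Y\subseteq W$, then $K$ is the set of states reachable from $q_0$ in $H_Y$.*

*Proof.* (a) Starting in any state of $X$, a system that uses only $X$-safe outputs is an implementation. Hence $X\subseteq W$, and $H_X$ is a subgraph of $H_W$. Condition 1 gives $X\subseteq K$.

(c) At a state of $K$, every $W$-safe output is $K$-safe, by the definition of $K$. The $K$-safe, $Y$-safe and $W$-safe outputs therefore coincide at these states.

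(b) The subtrees of an implementation are implementations from the states reached. Thus every state of $W$ has a $W$-safe output, and implementations use only such outputs. This gives conditions 1 and 2 for $K$. It also shows that every implementation of $\mathcal A$ implements the restricted safety automaton $\mathcal B$.

Conversely, let $\tau$ implement $\mathcal B$. Cut $\tau$ at any finite depth. The states reached there lie in $W$, so we can attach subtrees that complete it to an implementation of $\mathcal A$. Every finite run prefix of $\tau$ thus occurs in an implementation of $\mathcal A$. By reactive safety, $\tau$ implements $\mathcal A$, and $\mathcal B$ is tight.

Finally, every infinite path of $H_K$ is a suffix of a path from $q_0$. That path is induced by a run of some implementation of $\mathcal B$, and is therefore accepting. ∎

**Theorem 4.** *The problem $\mathrm{RS}(\mathcal C)$ is in NP for Rabin and Muller conditions, in NP ∩ coNP for Streett conditions, and in $\Sigma_2^p$ for Emerson–Lei conditions.*

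*Proof.* Guess a certificate and check it with Lemma 1. This is correct by Lemma 3. For Streett conditions, membership in coNP holds without the promise [13]. ∎

The decision problem also determines whether monitors and implementations can be constructed efficiently.

**Theorem 5.** *For each of the four classes, $\mathrm{RS}(\mathcal C)$ is in P iff tight automata for the reactive safe automata of class $\mathcal C$ can be computed in polynomial time. For Streett, Rabin and Muller conditions, this holds iff finite-state implementations of realizable reactive safe automata can be computed in polynomial time.*

*Proof.* Suppose that we have a decision algorithm. If it rejects $\mathcal A$, an automaton without transitions is tight. Otherwise, let $Y$ be the set of states $q$ for which it accepts $\mathcal A_q$. Unrealizable automata satisfy the promise, so $Y\subseteq W$. For $q\in K$, Lemma 3(b) shows that the implementations of $\mathcal A_q$ are exactly the systems that use only $K$-safe outputs. Hence $\mathcal A_q$ is realizable and reactive safe, and $K\subseteq Y$. Lemma 3(c) yields $K$, and Lemma 3(b) a tight automaton.

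Given a tight automaton, we decide realizability and find an implementation by solving a safety game. Given a synthesis algorithm, we decide realizability by running it with a clock and checking its output against $\mathcal A$, using Lemma 1 on the product graph. ∎

## 4 Enforcing Reactive Safety

This section turns the audit button into a general construction. Its input is a game in which the system answers questions about a *key* $z\in\{0,1\}^h$. The game does not know the key, and the system may answer inconsistently.

**Definition 6.** A *test* is a finite graph whose vertices carry sets of colors, with an acceptance condition $\alpha$ and a *root* $\rho_{j,c}$ for every $j\in\{1,\dots,h\}$ and $c\in\{0,1\}$. There are three kinds of vertices.

- A *choice vertex* $v$ has successors $v_0,v_1$, possibly equal. The environment selects one.
- A *query vertex* $v$ has an index $j$ and successors $v_0,v_1$. The system gives an answer $c$, and the play moves to $v_c$.
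- An *abort vertex* has no successors.

The system wins the infinite accepting plays. A root is *$z$-valid* if the system wins all plays from it in which every query with index $j$ is answered by $z_j$. A root is *refuted* if the environment has a winning strategy from it.

**Definition 7.** The *audit automaton* of a test has $I=O=\{0,1\}$. Its states are the vertices of the test and new states $\kappa_{j,c}$. Its only transitions are
$$
\begin{aligned}
\delta(v,0,x)&=v_x &&\text{for choice vertices } v,\\
\delta(v,c,0)=v_c,\quad \delta(v,c,1)&=\kappa_{j,c} &&\text{for query vertices } v \text{ with index } j,\\
\delta(\kappa_{j,c},0,x)&=\rho_{j,c}.
\end{aligned}
$$
Each $\kappa_{j,c}$ carries the whole color set $C$ of the test and a new color $\star$. The acceptance condition agrees with $\alpha$ on subsets of $C$ and accepts $C\cup\{\star\}$. We write $\mathcal A_{j,c}$ for this automaton with initial state $\kappa_{j,c}$.

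The construction is polynomial and preserves each of our classes. A Streett condition needs no change. To a Muller condition we add the set $C\cup\{\star\}$. To a Rabin or Emerson–Lei condition we add the disjunct $\star\wedge\neg\diamond$, where $\diamond$ is a color that no state carries.

**Lemma 8.**

*(a) If $\rho_{j,c}$ is refuted, then $\mathcal A_{j,c}$ is unrealizable.*

*(b) Suppose that, for some key $z$ and all $j$, the root $\rho_{j,z_j}$ is $z$-valid and the root $\rho_{j,1-z_j}$ is refuted. Then each $\mathcal A_{j,z_j}$ has exactly one implementation.*

*Proof.* (a) The environment follows its winning strategy at choice vertices and gives input $0$ at query vertices. Every resulting run either meets a missing transition or induces a rejecting path.

(b) Let $\tau$ output $z_j$ at queries with index $j$, and $0$ elsewhere. Its runs visit $\kappa_{j,c}$ only for $c=z_j$. After each such visit, they follow a play from a $z$-valid root with answers given by $z$, and so never abort. A run with infinitely many such visits is accepted by construction. Any other run ends in an infinite play of this kind and is accepted too. Thus $\tau$ is an implementation.

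Let $\tau'\neq\tau$, and take a shortest input sequence on which the two differ. If the state reached is not a query vertex, the output of $\tau'$ has no transition. Otherwise, $\tau'$ answers $1-z_j$ to a query with index $j$. Input $1$ then leads to $\kappa_{j,1-z_j}$, which is unrealizable by (a). So $\tau'$ is not an implementation. ∎

We describe tests by programs. A vertex consists of a program location and the values of the variables currently stored. A choice from a finite set is a binary tree of choice vertices. To *emit* colors is to pass through a vertex that carries them. All other vertices have no colors.

We can now return to the example. From $\rho_{j,c}$, the test repeats the following round. The environment selects a clause, both bits are queried, and the answers are emitted as colors $z_i$ or $\bar z_i$. The test aborts if the answers violate the clause or the binding $z_j=c$. Its condition is $\bigwedge_i\neg(z_i\wedge\bar z_i)$. The hypothesis of Lemma 8(b) holds for $z=(0,1)$. Apart from its initial binding, $\mathcal A_{2,1}$ is the specification from the introduction.

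## 5 Realizing Reactive Safety Properties

We begin with the conditions that can express, as in the example, that the system's answers are consistent. We then treat Streett conditions.

### 5.1 Rabin, Muller and Emerson–Lei Conditions

**Lemma 9.** *From a 3-CNF formula $F$ with $h$ variables and at most one satisfying assignment, one can construct in polynomial time a Rabin automaton with $O(h/\log h)$ pairs and a Muller automaton. Each has as many implementations as $F$ has satisfying assignments.*

*Proof.* We may assume that $F$ has no empty clause and, by adding a variable, that it contains the unit clause $z_1$. Let $F_{j,c}$ be $F$ with the additional unit clause $z_j=c$. We construct tests in which $\rho_{j,c}$ is $z$-valid if $z$ satisfies $F_{j,c}$, and is refuted if $F_{j,c}$ is unsatisfiable. By Lemma 8, the automaton $\mathcal A_{1,1}$ is then as required. In both tests, a play from $\rho_{j,c}$ consists of rounds that return to $\rho_{j,c}$.

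*Rabin.* Divide the variables into groups of at most $w=\lceil\frac12\log_2h\rceil$, using $g=\lceil h/w\rceil$ groups. Read an assignment to a group as a number below $D=2^w$. Take *items* $u_1,\dots,u_g,t_0,\dots,t_D$. To emit the comparison $a<b$ between items is to emit the colors $\mathit{out}_a$ and $\mathit{in}_b$. The condition is $\bigvee_a(\mathit{in}_a\wedge\neg\mathit{out}_a)$. It has $g+D+1=O(h/\log h)$ pairs.

In a round, the environment has two options.

- It selects $d<D$, and the test emits $t_d<t_{d+1}$.
- It selects a clause of $F_{j,c}$. The at most three groups that meet the clause are queried, and the test aborts if the answers violate the clause. The environment then selects one of these groups, say group $i$ with answer $d$, and has the test emit either $t_d<u_i$ or $u_i<t_{d+1}$.

Since $D\le2\sqrt h$, the test has polynomial size.

Suppose that the system answers according to an assignment that satisfies $F_{j,c}$. Then the test never aborts. Place $t_d$ at position $d$, and place $u_i$ at position $d+\frac12$ if group $i$ has value $d$. All emitted comparisons are true. Among the items in comparisons emitted infinitely often, one with the largest position satisfies its Rabin pair.

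Now let $F_{j,c}$ be unsatisfiable, and suppose that the system wins. It then wins positionally, so its answers depend only on the selected clause. They satisfy that clause, and they cannot all be combined into one assignment. Some group $i$ therefore receives a value $d$ for one clause and a value $d'>d$ for another. The environment repeats forever the rounds that emit the comparisons of the cycle
$$u_i<t_{d+1}<\dots<t_{d'}<u_i .$$
No Rabin pair is satisfied, a contradiction. By determinacy, the root is refuted.

*Muller.* The colors are the literals. For a literal $\ell$ of the variable $z_i$, let $M_\ell$ consist of $\ell$ and both literals of each of $z_1,\dots,z_{i-1}$. The condition lists the $2h$ sets $M_\ell$. In a round, the environment selects a clause of $F_{j,c}$, and its variables are queried. The test aborts if the answers violate the clause. Otherwise it emits $M_\ell$ for the first literal $\ell$ of the clause that they satisfy.

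The sets $M_\ell$ for the true literals of one assignment form a chain. Answers according to a satisfying assignment therefore win.

In general, a nonempty union of sets $M_\ell$ has the form $M_\ell$ or $M_\ell\cup M_{\bar\ell}$. It is listed iff it contains a literal without its complement. On this test, the condition is thus equivalent to a Rabin condition, and a winning system can be taken to be positional. Such a system selects one literal from each clause. If $F_{j,c}$ is unsatisfiable, two selected literals are complementary, and the environment defeats the system by alternating between their clauses. ∎

**Theorem 10.** *Each of $\mathrm{RS}(\mathrm{Rabin})$ and $\mathrm{RS}(\mathrm{Muller})$ is in P iff Unique SAT is. In particular, neither is in P unless NP = RP. Under the randomized ETH, $\mathrm{RS}(\mathrm{Rabin})$ with $k$ pairs has no algorithm with running time $2^{o(k\log k)}N^{O(1)}$.*

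*Proof.* The lower bounds follow from Lemma 9 and the isolation results of Section 2, since $k=O(h/\log h)$ gives $k\log k=O(h)$.

Suppose that Unique SAT is in P. For each $t\le|Q|$, Lemma 1 gives a polynomial-size circuit that checks whether a set of states is a certificate of cardinality $t$. With one new variable per gate, we obtain a 3-CNF formula whose satisfying assignments correspond bijectively to these certificates. We try to find an assignment by fixing variables one at a time with the Unique SAT algorithm. We accept if, for some $t$, the resulting set is a certificate.

By Lemma 3(a), we accept only realizable automata. If the automaton is realizable and reactive safe, then $K$ is a certificate and contains all others. For $t=|K|$, all queries thus satisfy the uniqueness promise, and we find $K$. ∎

**Theorem 11.** *The problem $\mathrm{RS}(\text{Emerson–Lei})$ is $\Sigma_2^p$-hard under randomized reductions. The reduction maps false sentences $\exists z\,\forall y\,\varphi(z,y)$ to unrealizable automata. It maps true ones, with inverse-polynomial probability, to automata with exactly one implementation.*

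*Proof.* Let $Z=\{z:\forall y\,\varphi(z,y)\}$. Conjoin the random affine equations of [20] on $z$ to $\varphi$, written as Boolean formulas of polynomial size. An empty $Z$ stays empty, and a nonempty $Z$ becomes a singleton with inverse-polynomial probability. Add a new existential variable $z_1$ and the conjunct $z_1$.

A round from $\rho_{j,c}$ queries $z_1,\dots,z_h$ in turn. It emits the color $z_i$ for answer $1$ and $\bar z_i$ for answer $0$, and aborts if the answer for $z_j$ is not $c$. The environment then selects the bits of $y$, and the test emits the color $y_i$ when $y_i=1$. None of these values is stored, so the test has polynomial size. Reading the variables of $\varphi$ as colors, we take the condition
$$\varphi(z,y)\wedge\bigwedge_i\neg(z_i\wedge\bar z_i).$$

If $z\in Z$, then $\rho_{j,z_j}$ is $z$-valid, because $\varphi$ holds whichever colors $y_i$ recur. If no element of $Z$ has $z_j=c$, the environment responds to each reported $z$ with a fixed counterexample $y(z)$. On a play that does not abort, $\varphi$ fails if the reports stabilize, and the second conjunct fails if they do not. So $\rho_{j,c}$ is refuted. By Lemma 8, $\mathcal A_{1,1}$ is as required. ∎

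### 5.2 A Subexponential Algorithm for Streett Conditions

Let $\mathcal A$ be a Streett automaton of size $N\geq2$. Number its distinct response colors from $1$ to $k$. Let $G_i$ be the set of states that carry response $i$, and $R_i$ the set of states that carry some request paired with it. A path is accepting iff, for each $i$, it visits $G_i$ infinitely often or $R_i$ finitely often. Note that $\sum_i|G_i|\le N$. We set $w=\lceil3\sqrt N\ln N\rceil$.

A *rank* is a pair $(c,d)$, where $c\in\{1,\dots,N\}$ and $d\in\{-N,\dots,N\}^k$ has at most $w$ nonzero entries. There are $N^{O(w)}$ ranks. A change from $(c,d)$ to $(c',d')$ is *legal at $q$* if either $c'<c$, or $c'=c$ and, for every $i$ with $q\notin G_i$,
$$d'_i\le d_i,\qquad\text{with strict inequality if } q\in R_i .$$
An infinite path that can be annotated with legally changing ranks is accepting. Indeed, $c$ is eventually constant. If $G_i$ is visited only finitely often, then $d_i$ eventually stops increasing, so $R_i$ is visited only finitely often.

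**Lemma 12.** *Let $\mathcal A$ be realizable and reactive safe. There are a set $S\subseteq K$ with $|S|\le3\sqrt N$ and an assignment of ranks to $K\setminus S$ such that the change along every edge $q\to q'$ of $H_K-S$ is legal at $q$.*

*Proof.* Let $H^i$ be $H_K$ without the outgoing edges of the states in $G_i$. Give its SCCs distinct numbers in $\{1,\dots,N\}$ that do not increase along edges. Let $\pi_i(q)$ be the number of the SCC of $q$.

If $q\in R_i\setminus G_i$, then $\pi_i$ strictly decreases along every edge from $q$. Otherwise $q$ would lie on a cycle of $H^i$. That cycle avoids $G_i$ and is rejecting, contrary to Lemma 3(b).

Say that $i$ *separates* two states if $\pi_i$ differs on them. Form a random set $J\subseteq\{1,\dots,k\}$ by including each index independently with probability $N^{-1/2}$, and put
$$S=K\cap\bigcup_{i\in J}G_i .$$
The expectation of $|S|$ is at most $\sqrt N$, so $|S|>3\sqrt N$ has probability at most $1/3$. If two states are separated by more than $w$ indices, then $J$ misses all of these with probability at most $e^{-w/\sqrt N}\le N^{-3}$. There are at most $N^2/2$ pairs of states, and $1/3+1/(2N)<1$. We can therefore fix $J$ such that $|S|\le3\sqrt N$ and every such pair is separated by an index in $J$.

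For $i\in J$, the graph $H_K-S$ is a subgraph of $H^i$. Two states in the same SCC of $H_K-S$ are thus separated by no index in $J$, and hence by at most $w$ indices altogether.

Give the SCCs of $H_K-S$ distinct numbers in $\{1,\dots,N\}$ that do not increase along edges, and choose a representative in each. Assign to $q$ the rank $(c,d)$, where $c$ is the number of its SCC, $\hat q$ is the representative, and
$$d_i=\pi_i(q)-\pi_i(\hat q).$$
At most $w$ entries are nonzero. An edge between different SCCs decreases $c$. Along an edge within an SCC, $d_i$ changes exactly as $\pi_i$ does, so the change is legal. ∎

**Theorem 13.** *The problem $\mathrm{RS}(\mathrm{Streett})$ can be solved deterministically in time $2^{O(\sqrt N\log^2N)}$. A tight automaton and, if one exists, an implementation can be computed within the same bound.*

*Proof.* For every $S\subseteq Q$ with $|S|\le3\sqrt N$, we solve the following safety game. A position consists of a state $q\notin S$ and a rank. The system selects an output $y$, and the environment an input $x$. The system loses if $q'=\delta(q,y,x)$ is undefined, and wins if $q'\in S$. Otherwise, it must make a change of rank that is legal at $q$, and the play continues at $q'$. It loses if no such change exists, and it wins all infinite plays.

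Let $Y_S$ consist of $S$ and of the states from which the system wins with some rank. If $q_0\in Y_S$, let $X_S$ be the set of states reachable from $q_0$ in $H_{Y_S}$. We accept iff some $X_S$ is a certificate. By Lemma 3(a), we accept only realizable automata.

Let $\mathcal A$ be realizable and reactive safe, and take $S$ from Lemma 12. From every state of $K\setminus S$, the system wins by using $K$-safe outputs and the ranks of the lemma. Thus $K\subseteq Y_S$. Conversely, a winning play either reaches $S\subseteq W$, where the system can switch to an implementation, or follows an infinite accepting path. Thus $Y_S\subseteq W$. By Lemma 3(c), $X_S=K$, which is a certificate.

There are $N^{O(\sqrt N)}$ games, each of size $N^{O(w)}$, which gives the time bound. The largest certificate found is $K$. It yields the tight automaton and an implementation. ∎

Under ETH, the promise is necessary for this bound. To see this, recall the standard hardness reduction for Streett games. Given a 3-CNF formula, the system repeatedly selects a clause and the environment a literal in it, which is emitted. There is a pair $\ell\to\bar\ell$ for each literal $\ell$. If the formula is satisfiable, the environment wins by selecting true literals. Otherwise, each of its positional strategies selects complementary literals in two clauses, and loses when the system alternates between them. The automaton has size linear in the length of the formula. By the sparsification lemma [17], an algorithm with running time $2^{o(N)}$ would refute ETH.

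### 5.3 Hardness for Streett Conditions

For a prime $p$ and $a\in\mathbb Z_p$, let $\|a\|$ be the least absolute value of an integer congruent to $a$. An *LWE instance* consists of vectors $a_1,\dots,a_m\in\mathbb Z_p^n$ and values
$$b_t=\langle a_t,s\rangle+e_t\in\mathbb Z_p .$$
The *secret* $s$ and the *errors* $e_t$ are not given, and the task is to find $s$. We call the instance *admissible* if $\sum_t\|e_t\|\le p/8$ and every vector of $\mathbb Z_p^n$ has the form $\sum_tr_ta_t$ with $r\in\{0,1\}^m$. Our key $z$ consists of the binary expansions of $s_1,\dots,s_n$.

A false claim $s_i=d$ has a short refutation. Write a multiple $\mu u_i$ of the $i$th unit vector as $\sum_tr_ta_t$. Then $\sum_tr_tb_t$ is close to $\mu s_i$ and, for suitable $\mu$, far from $\mu d$. An automaton that checked this by storing the partial sums of the $r_ta_t$ would need $p^n$ states.

We instead let the environment announce the partial sums in blocks. For each block, the automaton stores only its inner product with the corresponding block of the secret, which it obtains from the system. If an inner product does not match, either the environment has changed its vector or the system has changed its answers. The Streett condition decides who is to blame.

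**Theorem 14.** *From an admissible LWE instance, one can construct Streett automata $\mathcal A_{j,c}$ in time $m^{O(1)}p^{O(\sqrt n)}$ such that $\mathcal A_{j,c}$ has exactly one implementation if $z_j=c$, and none otherwise.*

*Proof.* Divide the $n$ coordinates into $L\le\lceil\sqrt n\rceil$ blocks of at most $\lceil\sqrt n\rceil$ coordinates each. We write $a[\nu]$ for block $\nu$ of a vector $a$. To query a coordinate of the secret is to query its bits, aborting if they encode a number that is at least $p$.

For $0\le t\le m$, each block $\nu$, and each vector $v$ over the coordinates of that block, the condition has the pair
$$\mathit{req}(t,\nu,v)\to\mathit{res}(t,\nu,v).$$
To *announce* $(t,\nu,v)$ is to emit $\mathit{res}(t,\nu,\tilde v)$ for all $\tilde v\ne v$.

Let bit $j$ belong to coordinate $i$. From $\rho_{j,c}$, the test first queries $s_i$ and aborts if the answer for bit $j$ is not $c$. It stores the reported value $d$ permanently. It then repeats the following round.

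1. The environment selects $\mu\in\mathbb Z_p$. Set $\beta:=0$. For every block $\nu$, set $f_\nu:=0$ and announce $(0,\nu,0)$.
2. For $t=1,\dots,m$, the environment selects $r\in\{0,1\}$, and we set $\beta:=\beta+rb_t$. Then, for $\nu=1,\dots,L$:
   - (a) If $t<m$, the environment selects a vector $v$ for block $\nu$. If $t=m$, set $v:=(\mu u_i)[\nu]$.
   - (b) Query block $\nu$ of the secret, and call the answer $\sigma$. Put $v':=v-r\,a_t[\nu]$.
   - (c) If $\langle v',\sigma\rangle\ne f_\nu$, emit $\mathit{req}(t-1,\nu,v')$ and end the round.
   - (d) Otherwise, set $f_\nu:=\langle v,\sigma\rangle$ and announce $(t,\nu,v)$.
3. If $\|\beta-\mu d\|>p/8$, abort. Otherwise, end the round.

The program stores $O(\sqrt n)$ elements of $\mathbb Z_p$ and a constant number of counters, and it uses $m\,p^{O(\sqrt n)}$ colors. It refers only to $p$, the $a_t$ and the $b_t$. Its audit automata can therefore be constructed within the stated time. It remains to verify the hypothesis of Lemma 8(b).

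*The root $\rho_{j,z_j}$ is $z$-valid.* Suppose that the system answers according to $z$. Then no query aborts, $d=s_i$, and $\sigma=s[\nu]$ in every step (b). Fix a round. Let $r_t$ be the selected bits and $v_{t,\nu}$ the announced vectors. When step (a) begins for $(t,\nu)$, we have
$$f_\nu=\langle v_{t-1,\nu},s[\nu]\rangle .$$
If step (c) emits $\mathit{req}(t-1,\nu,v')$, then $v'\neq v_{t-1,\nu}$, because their inner products with $s[\nu]$ differ. The announcement of $(t-1,\nu,v_{t-1,\nu})$ has therefore emitted the matching response earlier in the same round.

If the round reaches step 3, all comparisons have succeeded. So for all $t$ and $\nu$,
$$\langle v_{t,\nu},s[\nu]\rangle-\langle v_{t-1,\nu},s[\nu]\rangle=r_t\langle a_t[\nu],s[\nu]\rangle .$$
We sum these equations, using $v_{0,\nu}=0$ and $v_{m,\nu}=(\mu u_i)[\nu]$, and obtain
$$\mu s_i=\sum_tr_t\langle a_t,s\rangle=\beta-\sum_tr_te_t .$$
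Hence $\|\beta-\mu d\|\le p/8$, and the test does not abort. The play thus consists of infinitely many rounds, and every round with a request also contains its response. The play is accepting.

*The root $\rho_{j,1-z_j}$ is refuted.* Unless the test aborts at the start, $d\ne s_i$. The environment fixes $\mu$ with $\mu(s_i-d)=\lfloor p/2\rfloor$. By admissibility, it can also fix $r_1,\dots,r_m$ with $\sum_tr_ta_t=\mu u_i$. In every round it selects this $\mu$, these bits, and the vectors
$$v_{t,\nu}=\Big(\sum_{t'\le t}r_{t'}a_{t'}\Big)[\nu].$$
These agree with the prescribed vectors for $t=0$ and $t=m$.

If a round reaches step 3, then $\beta=\mu s_i+\sum_tr_te_t$. Since $\lfloor p/2\rfloor\ge p/3$,
$$\|\beta-\mu d\|\ge p/3-p/8>p/8,$$
and the test aborts. On a play that never aborts, every round therefore ends in step (c). There we have $v'=v_{t-1,\nu}$, whatever the system has answered. Some color $\mathit{req}(t-1,\nu,v_{t-1,\nu})$ thus occurs infinitely often. Its response never occurs, because the only vector ever announced for $(t-1,\nu)$ is $v_{t-1,\nu}$. The play is rejecting.

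Lemma 8 now gives the theorem. ∎

**Corollary 15.** *Consider LWE with a prime modulus $p\le n^{O(1)}$, with $m$ independent uniform vectors $a_t$, where $3n\log_2p\le m\le n^{O(1)}$, and with arbitrary errors satisfying $\|e_t\|\le p/(8m)$.*

*(a) If $\mathrm{RS}(\mathrm{Streett})$ is in P, then the secret can be found in time $2^{O(\sqrt n\log n)}$.*

*(b) If $\mathrm{RS}(\mathrm{Streett})$ is solvable in time $2^{O((\log N)^{2-\varepsilon})}$ for some $0<\varepsilon<1$, then the secret can be found in time $2^{O(n^{1-\varepsilon/3})}$.*

*In both cases, the success probability is at least $1-2p^{-n}$.*

*Proof.* Any two distinct nonzero vectors in $\{0,1\}^m$ are linearly independent over $\mathbb Z_p$. The $2^m-1$ sums $\sum_tr_ta_t$ with $r\neq0$ are therefore uniform and pairwise independent. By Chebyshev's inequality, they miss a given vector with probability at most $p^n/(2^m-1)$. The instance thus fails to be admissible with probability at most $p^{2n}/(2^m-1)\le2p^{-n}$.

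On an admissible instance, all automata of Theorem 14 satisfy the promise and have size $2^{O(\sqrt n\log n)}$. Deciding the realizability of $\mathcal A_{j,1}$ for each $j$ reveals $s$. Substituting this size into the assumed running times gives both bounds. ∎

For large $n$, the corollary covers, for example, $p\approx n^5$ and $m=\lceil3n\log_2p\rceil$ with errors uniform in $\{-n^2,\dots,n^2\}$. For these parameters, we know of no classical algorithm with running time $2^{O(n^{1-\varepsilon})}$ for any $\varepsilon>0$.

## 6 Conclusion

A reactive safe deterministic automaton has a small equivalent safety automaton, but finding it can be hard. Under the stated assumptions, this is so for all four conditions we considered, even with one input bit, one output bit, and at most one implementation. The promise nevertheless helps. It moves Muller and Emerson–Lei realizability from PSPACE into the first two levels of the polynomial hierarchy, and it makes Streett synthesis subexponential.

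The exact running time for Streett conditions remains open: our algorithm takes time $2^{O(\sqrt N\log^2N)}$, while the conditional lower bound is only quasi-polynomial. It is also open whether a polynomial-time reduction from a standard cryptographic problem exists.
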